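# A FIXED-GAIN CONTROL PROCEDURE IS ASYMPTOTICALLY MINIMAX FOR HIGH-DIMENSIONAL PROCESSES WITH ARMA(1,1) DISTURBANCES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Consider a process in which many outputs are to be held on target by adjusting equally many settings. An example is the thickness profile of a sheet, controlled by a long row of interacting actuators. The outputs are pushed off target by a serially correlated disturbance, and their response to the settings is nonlinear and only roughly known.

Comer [5] studied this problem for one output, assuming that the slopes of the response lie between two positive bounds. He compared the proportional control of Box and Jenkins [3] with an ideal procedure that knows the whole process, and he regarded the difference in loss as the cost of using a simple rule. But the ideal procedure needs the response. This leaves two questions. What is the smallest loss that can be guaranteed from the slope bounds? How elaborate must a procedure be to guarantee it?

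We answer both questions exactly when the number of variables is large. We assume unbounded settings, known slope bounds, and an ARMA(1,1) disturbance with known coefficients $0\le b<c\le1$. This family includes the autoregression of Comer's examples and the integrated moving average of Box and Jenkins. The minimax average loss over $N$ steps in dimension $d$ converges, as $N\to\infty$ and $N/d\to0$, to a number $T$ given by a scalar Riccati equation. It is attained by

$$X_{n+1}=cX_n-aY_n$$

with an explicit constant $a$. When $c=1$ this is proportional control. When $c<1$ the rule must be centered at the root of the response, which a short preliminary run can locate. No nonlinear, randomized, probing or self-tuning procedure guarantees less. In infinite dimension the lower bound holds for one process observed forever.

Self-tuning regulators attain the ideal loss for suitable linear plants of fixed dimension [1], [8]. Our result shows that this cannot be done uniformly in the dimension, and gives the exact deficit. Dvoretzky [7] found minimax gains within the Robbins–Monro family for a fixed root. For moving roots, the bounds in [2], [6] and [9] concern orders of magnitude or constant factors. Exact optimality among general procedures is known for noiseless fixed-point iteration with deterministic algorithms [11], and for some dual control problems with adversarial disturbances [13]. It is also known that nonlinear controllers do not improve the stability margin against certain unmodelled dynamics [12]. We know of no earlier exact minimax loss for a static unknown response under correlated random disturbances.

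Sections 2 and 3 describe the process and the procedures, and Section 4 states the main theorem. The upper bound is proved in Section 5. Section 6 contains the main step: an explicit distribution of complex slopes against which no linear procedure, however it varies in time, improves on $T$ in the long run. Section 7 passes from linear procedures to all procedures. Section 8 gives a lower bound for general moving averages, and Section 9 gives examples.

**2. The process.** Settings $X_n$ and outputs $Y_n$ lie in a real separable Hilbert space of dimension $d\le\infty$. The target is zero. A *process* is described as follows.

(a) The output is
$$Y_n=M(X_n)+Z_n,\qquad n=1,2,\dots.\tag{1}$$

(b) There are known constants $0<\beta_*<\beta^*$ such that, for all $x,x'$,
$$\big\langle M(x)-M(x')-\beta_*(x-x'),\ \beta^*(x-x')-M(x)+M(x')\big\rangle\ge0.\tag{2}$$
Also $|M(0)|\le D$ for a fixed $D\ge0$.

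(c) There are known constants $0\le b<c\le1$ such that
$$Z_n-cZ_{n-1}=\xi_n-b\xi_{n-1},\qquad Z_0=\xi_0=0,\tag{3}$$
where $\{\xi_n\}$ is a martingale difference sequence with $E|\xi_n|^2\le1$.

For $d=1$, (2) is Comer's condition that all difference quotients lie in $[\beta_*,\beta^*]$. Put
$$m=\frac{\beta^*+\beta_*}{2},\qquad \rho=\frac{\beta^*-\beta_*}{\beta^*+\beta_*},\qquad \lambda=c-b.$$
Then (2) says that $x-M(x)/m$ is a contraction with constant $\rho$. Hence $M$ is invertible and has a unique root $\theta$, with $|\theta|\le D/\beta_*$.

Let $S$ be the $N\times N$ matrix with ones just below the diagonal and zeros elsewhere. Scalar matrices will act on the time index. On the first $N$ steps, (3) reads
$$Z=\Gamma\xi,\qquad \Gamma=(I-cS)^{-1}(I-bS).$$

**3. The control procedure.** A *procedure* chooses $X_n$ as a measurable function of $Y_1,\dots,Y_{n-1}$ and of a random seed independent of the process. Its average loss and the minimax loss are
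$$\bar T_N=\frac1N\sum_{n=1}^NE|Y_n|^2,\qquad R(N,d)=\inf_{\text{procedures}}\ \sup_{\text{processes}}\bar T_N .$$
A controller who knew $M$ could arrange $Y_n=\xi_n$. The ideal loss is therefore 1.

**4. The fixed-gain procedure and the main theorem.** Put
$$\sigma^2=b/c,\qquad q=\lambda(1-bc)/c.$$
Apart from an initial term, $\Gamma\Gamma^{\mathsf T}$ is the covariance of an autoregression with innovation variance $q$ observed in white noise of variance $\sigma^2$. Let $p$ be the positive solution of
$$p=q+c^2p\left[\rho^2+(1-\rho^2)\frac{\sigma^2}{p+\sigma^2}\right].\tag{4}$$
It exists and is unique, because the right side divided by $p$ decreases strictly from $\infty$ to $c^2\rho^2<1$. Define
$$T=p+\sigma^2,\qquad a=\frac{cp}{mT}.\tag{5}$$
The *fixed-gain procedure* is
$$X_1=0,\qquad X_{n+1}=cX_n-aY_n.\tag{6}$$

THEOREM 1. *Fix $\beta_*,\beta^*,b,c,D$ as in Section 2.*

(i) *If $M(0)=0$, procedure (6) has $\bar T_N\le T$ for every $N$. For general $M(0)$, it has $\bar T_N\le T+o(1)$ when $c=1$. When $c<1$ the same bound holds if (6) is recentered after a preliminary run of at most $N^{1/2}$ steps. These bounds are uniform over all processes and all dimensions.*

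(ii) *If $d$ is finite, $N\to\infty$ and $N/d\to0$, then $R(N,d)\to T$. The lower bound holds even if $M$ is known to be linear and the $\xi_n$ are known to be independent $N(0,I/d)$.*

(iii) *If $d=\infty$, there are a random linear response and an independent Gaussian disturbance, satisfying (2) and (3), under which every procedure has*
$$\liminf_{N\to\infty}\frac1N\sum_{n=1}^N|Y_n|^2\ge T\quad\text{almost surely}.$$

By Fubini's theorem and Fatou's lemma, (i) and (iii) show that (6) exactly minimizes the worst value of $\limsup\bar T_N$ when $d=\infty$ and either $c=1$ or $D=0$.

At $\rho=0$, (4) is the equation of the Kalman filter. In general it is the modified Riccati equation that arises when each observation is lost with probability $\rho^2$ [15], although no observation is lost here.

The proofs use another form of the constants. For $0\le u\le 1$ put $r=\lambda u/(1-bc)$ and $v=br$. Since $\lambda\le1-bc$, we have $v\le r\le u$. The quantity $(u+v)/(1+uv)$ increases from 0 to 1 with $u$. Fix $u\in(0,1)$ and $\gamma$ by
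$$\frac{u+v}{1+uv}=\rho,\qquad \gamma=\frac{m(1-v^2)}{1+uv}.\tag{7}$$
These definitions give
$$\lambda u+cv=r,\qquad c(u+v)=r+bu,\qquad \lambda(u+v)=(1-b^2)r,\tag{8}$$
$$1-\rho^2=\frac{(1-u^2)(1-v^2)}{(1+uv)^2},\qquad \beta_*=\gamma\,\frac{1-u}{1+v},\qquad \beta^*=\gamma\,\frac{1+u}{1-v}.\tag{9}$$
We claim that
$$p=\frac{\lambda(1+uv)}{c(1-r^2)},\qquad T=\frac{1-v^2}{1-r^2},\qquad a=\frac\lambda\gamma.\tag{10}$$
By (8), $c(1-v^2)-\lambda(1+uv)=b(1-r^2)$, so the proposed $T$ and $p$ differ by $\sigma^2$. Substitute them in the right side of (4) and multiply by $(1+uv)^2/p$. The result is
$$(r+bu)^2+(1-r^2)\big[(1-bc)(1+uv)+bc(1-u^2)\big].$$
The bracket equals $1-b^2u^2$, so the whole equals $(1+rbu)^2=(1+uv)^2$. Thus (4) holds. The formula for $a$ follows from (5).

**5. Properties of the fixed-gain procedure.** We first show that (2) survives the filter that whitens the disturbance. The device is a multiplier of the kind used by Zames and Falb [16].

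LEMMA 1. *For any $x_1,\dots,x_N$, put $s=\gamma\Gamma^{-1}x$ and $V=\Gamma^{-1}(M(x_n)-M(0))_{n\le N}$. Then*
$$\sum_{n\le N}|V_n-s_n|^2\le\sum_{n\le N}|us_n+vV_n|^2.\tag{11}$$

PROOF. The map $G(x)=(M(x)-M(0)-mx)/(m\rho)$ is nonexpansive, and $G(0)=0$. With $U=\Gamma^{-1}x$, (9) gives
$$|us_n+vV_n|^2-|V_n-s_n|^2=(1-v^2)\big(m^2\rho^2|U_n|^2-|V_n-mU_n|^2\big).$$
It therefore suffices to prove
$$\sum_{n\le N}|(\Gamma^{-1}G(x))_n|^2\le\sum_{n\le N}|(\Gamma^{-1}x)_n|^2.\tag{12}$$
By continuity in $c$ we may assume $c<1$.

Let $F$ be the causal filter $(1-cz)/(1-bz)=1-\lambda\sum_{j\ge1}b^{j-1}z^j$, acting on two-sided square summable sequences. The autocorrelation of its coefficients at lag $j\ge1$ is $-\pi_j$, where
$$\pi_j=\lambda(1-bc)b^{j-1}/(1-b^2)\ge0.$$
The sum of the autocorrelations over all lags is $\pi_0=(1-c)^2/(1-b)^2$. Hence
$$\|Fy\|^2=\pi_0\sum_n|y_n|^2+\sum_{j\ge1}\pi_j\sum_n|y_{n+j}-y_n|^2,$$
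and so $\|FG(y)\|\le\|Fy\|$.

Extend $U$ by zero outside $1,\dots,N$, and take $y=F^{-1}U$. Since $F^{-1}$ is bounded and causal, $y$ is square summable, vanishes for $n\le0$, and equals $x$ on $1,\dots,N$. The left side of (12) is then at most $\|FG(y)\|^2$, and the right side is $\|Fy\|^2$. ∎

PROOF OF THEOREM 1(i). Consider, slightly more generally,
$$Y_n=M(X_n)-M(0)+W_n+Z_n,$$
where the sequence $W$ is square integrable and determined at time zero. Put $\omega=\Gamma^{-1}W$. In this proof $\|y\|^2$ means $\sum_{n\le N}E|y_n|^2$.

Define $s$ and $V$ from $X$ as in Lemma 1. By (6) and (10),
$$s_1=0,\qquad s_{n+1}=bs_n-\lambda Y_n.$$
Equivalently, $s=(\Gamma^{-1}-I)Y$. Since $\Gamma^{-1}Y=V+\omega+\xi$, the sequence $e=Y-\xi$ satisfies $e=V-s+\omega$. Both $e_n$ and $s_n$ are determined at time $n-1$, so they are orthogonal to $\xi_n$. Therefore
$$\|Y\|^2\le N+\|e\|^2,\qquad \|s\|^2\le\|bs-\lambda e\|^2+\lambda^2N.\tag{13}$$
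Using (8) and expanding both sides, we find
$$\|(u+v)s+ve\|^2=r^2\Big[\frac{1-b^2}{\lambda^2}\big(\|s\|^2-\|bs-\lambda e\|^2\big)+\|e\|^2\Big].$$
Lemma 1 says that $\|e-\omega\|\le\|(u+v)s+ve-v\omega\|$. With (13) this gives
$$\|e\|-r\big[(1-b^2)N+\|e\|^2\big]^{1/2}\le2\|\omega\|.$$
As a function of $\|e\|$, the left side has slope at least $1-r$. By (10) it vanishes at $[(T-1)N]^{1/2}$. Hence
$$\bar T_N\le1+\Big[(T-1)^{1/2}+\frac{2\|\omega\|}{(1-r)N^{1/2}}\Big]^2.\tag{14}$$
In (1), $W_n=M(0)$. If $M(0)=0$ then $\omega=0$. If $c=1$ then $\omega_n=b^{n-1}M(0)$, so $\|\omega\|$ is bounded. This proves the first two assertions.

Now let $c<1$, and put $k=\lfloor N^{1/4}\rfloor$ and $\theta_0=0$. For $j=0,\dots,k-1$, hold the setting at $\theta_j$ for $k$ steps and put $\theta_{j+1}=\theta_j-\bar Y/m$, where $\bar Y$ is the mean of these outputs. The moving average coefficients of $Z$ are summable, so a mean of $k$ consecutive $Z_n$ has $L^2$ norm $O(k^{-1/2})$. By the contraction property,
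$$(E|\theta_{j+1}-\theta|^2)^{1/2}\le\rho\,(E|\theta_j-\theta|^2)^{1/2}+O(k^{-1/2}).$$
Thus $E|M(\theta_k)|^2\to0$, and the total loss of this run is $O(k^2)$.

Now start (6) with $\theta_k$ as origin. Lemma 1 holds pathwise, so (14) applies to the remaining steps with
$$W_n=M(\theta_k)+c^{n-1}(cZ_{k^2}-b\xi_{k^2}).$$
The matrix $\Gamma^{-1}$ sends $(c^{n-1})$ to $(b^{n-1})$, and sends $(1,\dots,1)$ to a vector with entries in $[0,1]$. Hence $\|\omega\|=o(N^{1/2})$ uniformly, which proves the last assertion. ∎

**6. A least favorable distribution for linear procedures.** A linear procedure with scalar coefficients has the form $X=-CY$, where $C$ is a real strictly lower triangular $N\times N$ matrix. If the response is multiplication by $\beta$, the output is $(I+\beta C)^{-1}\Gamma\xi$. A complex $\beta$ represents a rotation and dilation of a plane.

Let $\nu$ be the distribution of
$$\beta(w)=\gamma\,\frac{1-uw}{1+vw},\tag{15}$$
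where $w$ has density proportional to $|(1-uw)(1+vw)|^{-2}$ on the unit circle. By (9), the support of $\nu$ is the circle $|\beta-m|=m\rho$. With $\|\cdot\|_F$ the Frobenius norm, put
$$J(C)=\int\|(I+\beta C)^{-1}\Gamma\|_F^2\,d\nu(\beta),\qquad J_N=\inf_CJ(C).\tag{16}$$

THEOREM 2. *There is a constant $K$, depending only on $b,c,\rho$, such that $J_N\ge NT-K$ for every $N$.*

The matrix $C$ need not be Toeplitz, so a frequency domain argument is not available. We shall instead attach two numbers to each time and show that they satisfy an inequality of the same form as (4).

PROOF. *Step 1: a series for the loss.* Put $\Psi=uI-(u+v)(I+\gamma C)^{-1}$. This matrix is lower triangular with diagonal entries $-v$, so its powers decay geometrically. From
$$(I-w\Psi)(I+\gamma C)=(1+vw)(I+\beta(w)C)$$
we obtain
$$\frac{(u+v)w}{(1-uw)(1+vw)}\,(I+\beta(w)C)^{-1}=\frac{I}{1-uw}-(I-w\Psi)^{-1}=\sum_{k\ge0}w^k(u^kI-\Psi^k).$$
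Parseval's identity gives, for $x\in\mathbb R^N$,
$$\kappa\int|(I+\beta C)^{-1}x|^2\,d\nu=\sum_{k\ge0}|u^kx-\Psi^kx|^2.\tag{17}$$
The normalizing constant $\kappa$ is found by taking $C=0$:
$$\kappa=\sum_{k\ge0}\big(u^k-(-v)^k\big)^2=\rho\Big[\frac u{1-u^2}+\frac v{1-v^2}\Big].\tag{18}$$

*Step 2: two distances.* Let $\delta_1,\dots,\delta_N$ be the coordinate vectors, and let $x_n=\sum_{j\ge n}c^{j-n}\delta_j$ be the columns of $(I-cS)^{-1}$. Since
$$(I-bS)(I-bS)^{\mathsf T}-\sigma^2(I-cS)(I-cS)^{\mathsf T}=(\lambda/c)I-b\lambda SS^{\mathsf T}\succeq qI,$$
we have
$$\Gamma\Gamma^{\mathsf T}\succeq\sum_{n=1}^N\big(\sigma^2\delta_n\delta_n^{\mathsf T}+q\,x_nx_n^{\mathsf T}\big).\tag{19}$$

In the Hilbert space of square summable sequences $(y_k)_{k\ge0}$ of vectors in $\mathbb R^N$, define
$$f_n=(u^kx_n)_k,\qquad g_n=(\Psi^k\delta_n)_k,\qquad \mathcal G_n=\operatorname{span}(g_n,\dots,g_N),$$
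with $f_{N+1}=0$ and $\mathcal G_{N+1}=\{0\}$. Put
$$h_n=(1-v^2)\operatorname{dist}^2(g_n,\mathcal G_{n+1}),\qquad \Delta_n=(1-u^2)\operatorname{dist}^2(f_n,\mathcal G_n),\qquad p_n=\frac\lambda c+\lambda^2\Delta_n.$$

Take $x=\delta_n$ in (17). The $n$th coordinate of $\Psi^k\delta_n$ is $(-v)^k$, so the right side equals
$$\kappa+\|g_n\|^2-\frac1{1-v^2}\ \ge\ \kappa+\frac{h_n-1}{1-v^2}.$$
Next take $x=x_n$. Since $(\Psi^kx_n)_k\in\mathcal G_n$, the right side is at least $\Delta_n/(1-u^2)$. By (19), therefore,
$$J(C)\ge\sum_{n=1}^N\Lambda(h_n,p_n),\qquad \Lambda(h,x)=\sigma^2+\frac1\kappa\Big[\frac{\sigma^2(h-1)}{1-v^2}+\frac{q(x-\lambda/c)}{\lambda^2(1-u^2)}\Big].\tag{20}$$

*Step 3: a Riccati inequality.* We show that $h_n\ge1$ and
$$p_n\ge q+c^2p_{n+1}\Big[\rho^2+(1-\rho^2)\frac{\sigma^2}{h_n}\Big].\tag{21}$$
The argument is modelled on the use of shift-invariant subspaces in Pick interpolation [14].

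Let $B$ be the backward shift, $(By)_k=y_{k+1}$, and let $\Pi$ be the orthogonal projection on $\mathcal G_{n+1}^\perp$. We have $Bf_n=uf_n$. Triangularity of $\Psi$ gives $Bg_j\in-vg_j+\mathcal G_{j+1}$ for every $j$. In particular $B\mathcal G_{n+1}\subset\mathcal G_{n+1}$.

For real $\alpha,\alpha'$ put $y=\Pi(\alpha f_n+\alpha'g_n)$. Every term of an element of $\mathcal G_{n+1}$ vanishes in coordinate $n$. Thus the $n$th coordinate of $y_0$ is $\alpha+\alpha'$, and
$$\|y\|^2=|y_0|^2+\|By\|^2\ge(\alpha+\alpha')^2+\|\Pi(u\alpha f_n-v\alpha'g_n)\|^2.\tag{22}$$
Also $f_n=(u^k\delta_n)_k+cf_{n+1}$, and the first summand is orthogonal to both $f_{n+1}$ and $\mathcal G_{n+1}$. Writing $z=c^2\Delta_{n+1}$, we get
$$(1-u^2)\|\Pi f_n\|^2=1+z.$$
Put $t=(1+uv)\langle\Pi f_n,\Pi g_n\rangle$. Then (22) says that
$$\begin{pmatrix}z&t-1\\t-1&h_n-1\end{pmatrix}\succeq0.$$
Hence $h_n\ge1$ and $|t|\le1+[z(h_n-1)]^{1/2}$. Let $\ell=c/\lambda$, so that $1-1/\ell=\sigma^2$. The Cauchy–Schwarz inequality gives
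$$t^2\le\big(1+\ell(h_n-1)\big)(1+z/\ell)=(h_n-\sigma^2)(\ell+z).$$
The distance from $f_n$ to $\mathcal G_n$ is the distance from $\Pi f_n$ to the line through $\Pi g_n$. Using (9),
$$\Delta_n=1+z-(1-\rho^2)\frac{t^2}{h_n}\ge1-\ell+(\ell+z)\Big[\rho^2+(1-\rho^2)\frac{\sigma^2}{h_n}\Big].$$
Now $\lambda^2(\ell+z)=c^2p_{n+1}$ and $\lambda/c+\lambda^2(1-\ell)=q$. This proves (21).

*Step 4: summation.* Write (21) as
$$\frac{p_n}{p_{n+1}}\ge c^2\rho^2+\frac qp\cdot\frac p{p_{n+1}}+\frac{c^2(1-\rho^2)\sigma^2}{T}\cdot\frac T{h_n}.$$
By (4), the three weights $c^2\rho^2$, $q/p$ and $c^2(1-\rho^2)\sigma^2/T$ sum to one. Concavity of the logarithm and the inequality $\log(1/x)\ge1-x$ give
$$\log\frac{p_n}{p_{n+1}}\ge-\frac q{p^2}(p_{n+1}-p)-\frac{c^2(1-\rho^2)\sigma^2}{T^2}(h_n-T).$$
By (9) and (10),
$$c^2(1-\rho^2)\,p^2/T^2=\lambda^2(1-u^2)/(1-v^2).$$
The two coefficients above are therefore proportional to the slopes of $\Lambda$. With $K_1=p^2/[\kappa\lambda^2(1-u^2)]$ we obtain
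$$\Lambda(h_n,p_{n+1})\ge\Lambda(T,p)-K_1\log(p_n/p_{n+1}).\tag{23}$$

To evaluate $\Lambda(T,p)$, note from (8) and (10) that
$$\sigma^2=\frac v{cr},\qquad \frac q{\lambda^2}=\frac u{cr},\qquad p-\frac\lambda c=T-1=\frac{r\lambda(u+v)}{1-r^2}=cr\rho p.$$
By (18), $\Lambda(T,p)=\sigma^2+(T-1)/(cr\rho)=T$. Summing (23) and using (20),
$$J(C)\ge NT+K_1\Big[\frac q{p^2}(p_1-p_{N+1})-\log\frac{p_1}{p_{N+1}}\Big].$$
Here $p_{N+1}=\lambda/c$ and $q>0$. The bracket is bounded below as a function of $p_1>0$. ∎

**7. General procedures.** We now hide the response by a random rotation. A procedure can then do no more than combine past outputs with random directions. Reductions of this kind to Krylov subspaces appear in Nemirovsky [10] and, for randomized algorithms, in Chewi et al. [4]. We prove the version we need, which keeps track of the order in which outputs become available.

Let $A$ be a fixed $d\times d$ matrix. Let $O$ be uniformly distributed on the orthogonal group, independently of $\xi$. Consider
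$$Y_n=OAO^{\mathsf T}X_n+O(\Gamma\xi)_n.\tag{24}$$
Put $x_n=O^{\mathsf T}X_n$ and $y_n=O^{\mathsf T}Y_n$, so that $y_n=Ax_n+(\Gamma\xi)_n$.

LEMMA 2. *Let $d\ge2N$. For any procedure there are, on an enlarged probability space, independent $N(0,I/d)$ vectors $\zeta_1,\dots,\zeta_N$, independent of $\xi$, such that almost surely*
$$x_n\in\operatorname{span}(y_1,\dots,y_{n-1},\zeta_1,\dots,\zeta_n),\qquad n\le N.\tag{25}$$

PROOF. Condition on $\xi$ and the seed. Reveal the variables in the order $X_1,x_1,\zeta_1,y_1,Y_1,X_2,\dots$. Each $\zeta_n$ will be a function of variables already revealed and of fresh randomness. Information about $O$ therefore comes only from applying $O$ or $O^{\mathsf T}$ to a vector already known. By induction, just before $x_n$ is revealed, $O$ is uniform among the orthogonal matrices with $Ox_j=X_j$ and $Oy_j=Y_j$ for $j<n$.

Let $\mathcal S=\operatorname{span}(x_j,y_j:j<n)$. The component of $x_n$ in $\mathcal S^\perp$ then has known length. If this length is positive, its direction is uniform on the unit sphere of $\mathcal S^\perp$. If the length is zero, draw such a direction independently. Multiply the direction by an independent variable distributed as the length of an $N(0,I/d)$ vector projected on $\mathcal S^\perp$. Add an independent $N(0,I/d)$ vector projected on $\mathcal S$, and call the result $\zeta_n$.

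Given everything revealed before $x_n$, the vector $\zeta_n$ is $N(0,I/d)$. Moreover $x_n\in\mathcal S+\mathbb R\zeta_n$. Induction gives (25). ∎

LEMMA 3. *For every integer $L\ge1$ and every $\epsilon\in(0,1)$ there are $\eta>0$ and $d\times d$ matrices $A_d$, with $\|A_d-mI\|\le m\rho$, having the following property. Suppose that $n_0+L\le\eta d$, and that $\xi_{n_0+1},\dots,\xi_{n_0+L}$ are independent $N(0,I/d)$ vectors, independent of the earlier innovations. Then every procedure applied to (24) with $A=A_d$ satisfies*
$$P\Big\{\sum_{n=n_0+1}^{n_0+L}|Y_n|^2\ge(1-\epsilon)^2J_L\Big\}\ge1-\epsilon.\tag{26}$$

PROOF. Since $\nu$ has infinite support, $\int|\varphi|^2d\nu$ is a positive definite form on the real polynomials $\varphi$ of degree at most $L$. By the law of large numbers, there are points $\beta_1,\dots,\beta_s$ in the support such that, for all these polynomials,
$$\frac1s\sum_{i=1}^s|\varphi(\beta_i)|^2\ge(1-\epsilon)\int|\varphi|^2d\nu.\tag{27}$$
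Let $A=A_d$ be block diagonal, with $\lfloor d/2s\rfloor$ copies of the real $2\times2$ matrix of multiplication by each $\beta_i$, and with the remaining diagonal entries equal to $m$. Then $A$ is normal, $\|A-mI\|\le m\rho$, and its minimal polynomial has degree at most $2s+1$.

Take $\eta\le\frac12$ and apply Lemma 2. Let $\mathcal V$ be the smallest $A$-invariant subspace containing $\xi_j$ and $\zeta_j$ for all $j\le n_0$. Its dimension is at most $2(2s+1)n_0$. By (25) and induction, it contains $y_1,\dots,y_{n_0}$. Let $\Pi$ be the projection on $\mathcal V^\perp$. Because $A$ is normal, $\Pi$ commutes with $A$.

For $i=1,\dots,L$ write $y'_i=\Pi y_{n_0+i}$, and define $x',\xi',\zeta'$ in the same way. Then
$$y'=Ax'+\Gamma\xi',\qquad x'=-Cy'+C'\zeta'.$$
Here $C$ and $C'$ are random real $L\times L$ matrices, and $C$ is strictly lower triangular. Solving,
$$y'_i=\sum_{j=1}^L\varphi_{ij}(A)\xi'_j+\sum_{j=1}^L\psi_{ij}(A)\zeta'_j,\qquad \big(\varphi_{ij}(\beta)\big)=(I+\beta C)^{-1}\Gamma,\tag{28}$$
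where the $\varphi_{ij}$ and $\psi_{ij}$ are real polynomials of degree at most $L$.

List the vectors $\xi_{n_0+j},\zeta_{n_0+j}$, $1\le j\le L$, as $\chi_1,\dots,\chi_{2L}$. They are independent of each other and of $\mathcal V$. For $0\le k,l\le L$, the inner product $\langle A^k\Pi\chi_i,A^l\Pi\chi_j\rangle$ has conditional variance $O(1/d)$ given $\mathcal V$. Its conditional mean is zero if $i\ne j$. If $i=j$, the mean is
$$\frac1d\operatorname{tr}\big(\Pi(A^k)^{\mathsf T}A^l\big)=\frac1s\sum_{t=1}^s\operatorname{Re}\big(\bar\beta_t^{\,k}\beta_t^{\,l}\big)+O(\eta).$$
The implied constants do not depend on $n_0$, $d$ or the procedure.

Thus, as $\eta\to0$, the Gram matrix of the $2L(L+1)$ vectors $A^k\Pi\chi_i$ converges in probability to a fixed positive definite matrix. For small $\eta$ it dominates $1-\epsilon$ times that matrix with probability at least $1-\epsilon$. This is an inequality of quadratic forms, so it applies to the coefficients in (28) however they depend on the data. On this event, (27) gives
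$$\sum_{i=1}^L|Y_{n_0+i}|^2\ge\sum_{i=1}^L|y_i'|^2\ge(1-\epsilon)^2\sum_{i,j}\int|\varphi_{ij}|^2d\nu\ge(1-\epsilon)^2J_L.\qquad∎$$

PROOF OF THEOREM 1(ii). The upper bound is part (i). For the lower bound, fix $L$ and $\epsilon$, and take all the $\xi_n$ in (24) independent $N(0,I/d)$. The vectors $O\xi_n$ have the same joint law and are independent of $O$. Each value of $O$ therefore defines a process of the required kind.

Once $N\le\eta d$, Lemma 3 applies to each of $\lfloor N/L\rfloor$ consecutive blocks. A supremum over $O$ is at least the average, so
$$\liminf R(N,d)\ge(1-\epsilon)^3J_L/L.$$
Let $\epsilon\to0$ and $L\to\infty$, and use Theorem 2. ∎

PROOF OF THEOREM 1(iii). Divide time into consecutive blocks of lengths $1,2,3,\dots$. For block $j$ apply Lemma 3 with $L=j$ and $\epsilon=2^{-j}$, obtaining $\eta_j$. Choose $d_j\ge j(j+1)/\eta_j$, and let $A^{(j)}$ be the corresponding matrix.

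Identify the space with $\bigoplus_j\mathbb R^{d_j}$. Put $M=\bigoplus_jO_jA^{(j)}O_j^{\mathsf T}$, with independent uniform orthogonal matrices $O_j$. Then $\|M-mI\|\le m\rho$. Let the innovations be independent, those of block $j$ being $N(0,I/d_j)$ in summand $j$ and zero elsewhere.

The rotations and innovations of the other summands may be counted as part of the seed. Any procedure then acts on summand $j$ as a procedure covered by Lemma 3. By the Borel–Cantelli lemma, almost surely the loss in block $j$ is at least $(1-2^{-j})^2J_j$ for all large $j$. Since $\liminf J_j/j\ge T$, and the length of a block is negligible compared with the time before it, the assertion follows. ∎

**8. Other disturbances.** Comer also considers disturbances that are general moving averages. For these we obtain a lower bound, which Theorem 1 shows to be exact when $c_k=c^k$.

THEOREM 3. *Replace (3) by $Z_n=\sum_{k=0}^{n-1}c_k\xi_{n-k}$, with any known real coefficients. The lower bounds in Theorem 1(ii) and (iii) remain true with $T$ replaced by $\sum_{k\ge0}c_k^2\rho^{2k}$.*

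In these regimes the loss $c_0^2$ can therefore be guaranteed only if $c_k=0$ for all $k\ge1$.

PROOF. Section 7 used only that $\Gamma$ is lower triangular and Toeplitz, and that $\nu$ has infinite support on the circle $|\beta-m|=m\rho$. It yields the lower bound $\liminf J_L/L$.

Take $u=\rho$, $v=0$ and $\gamma=m$ in (15). Step 1 of Theorem 2 still applies, with $\kappa=\rho^2/(1-\rho^2)$, and now $\Psi$ is strictly lower triangular. The $(j+k,j)$ entry of $\Psi^i\Gamma$ vanishes for $i>k$. By (17), that position contributes at least
$$\kappa^{-1}c_k^2\sum_{i>k}\rho^{2i}=c_k^2\rho^{2k}$$
to $J(C)$. Hence $J_L\ge\sum_{k<L}(L-k)c_k^2\rho^{2k}$. ∎

**9. Numerical examples.** Comer's example has $b=0$ and stationary variance one, so its innovation variance is $1-c^2$. After this change of scale, the minimax loss and gain are
$$\frac{1-c^2}{1-c^2\rho^2},\qquad a=\frac{2c}{\beta_*+\beta^*}.\tag{29}$$
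As $\beta^*/\beta_*$ increases from 1 to $\infty$, the loss rises from his ideal value $1-c^2$ to 1, which is the loss of the Robbins–Monro procedure.

For the Box–Jenkins disturbance, $c=1$, $\sigma^2=b$ and $q=(1-b)^2$. Equation (4) gives
$$T=\tfrac14\Big(\sqrt{kq}+\sqrt{kq+4\sigma^2}\Big)^2,\qquad k=\frac{(\beta_*+\beta^*)^2}{4\beta_*\beta^*}.\tag{30}$$
The ideal loss is the same expression with $k=1$. Ignorance of the response thus costs exactly as much as multiplying the variance of the drift by the Kantorovich constant $k$.

TABLE 1. *Limiting minimax loss*

| Disturbance | Ideal | $\beta^*/\beta_*=2$ | $\beta^*/\beta_*=4$ | $\beta^*/\beta_*=9$ |
|---|---|---|---|---|
| (29), $c=.5$ | .750 | .771 | .824 | .893 |
| (29), $c=.7$ | .510 | .539 | .619 | .743 |
| (29), $c=.9$ | .190 | .209 | .268 | .395 |
| (30), $b=0$ | 1 | 1.125 | 1.563 | 2.778 |
| (30), $b=.5$ | 1 | 1.041 | 1.178 | 1.531 |
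| (30), $b=.8$ | 1 | 1.014 | 1.057 | 1.159 |

The last three columns are guaranteed in the long run in every dimension, including $d=1$. We have shown them to be unimprovable when $N=o(d)$ or $d=\infty$. We have not determined the minimax loss for fixed finite $d$ as $N\to\infty$. Our least favorable responses are not symmetric, so the value for responses known to be gradients may also be smaller.
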